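# A sharp line search threshold for three-term conjugate gradient methods close to the memoryless BFGS method in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Li's three-term Hestenes–Stiefel direction belongs to a family with parameters $\theta\ge1$ and $0\le t\le1$, $t<\theta$, which also contains the Hager–Zhang, Dai–Kou and scaled memoryless BFGS directions. We study the worst r-linear convergence factor $r$ of this family on uniformly convex $C^2$ functions of two variables. The worst case is taken over all strong Wolfe steps with curvature constant $\sigma$ and decrease constant at most $(1-\sigma)/2$. Let $\kappa$ be the condition number at the minimizer and let $\sigma^*=1/(4\theta-2t-1)$. As $\kappa\to\infty$, the exact order of $1-r$ is $1/\ln\kappa$ if $0<\sigma<\sigma^*$, $1/\sqrt\kappa$ if $\sigma=\sigma^*$, and $1/\kappa$ if $\sigma^*<\sigma<1$. On an interval above $\sigma^*$ we also find the leading constant. Matching nonasymptotic bounds hold in any dimension for quadratics with two distinct eigenvalues. The results extend to Li's adaptive choice of $t$ and to Li's truncation, provided that the safeguard on the denominator is absent or inactive.

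**Keywords** Nonlinear conjugate gradient method · Memoryless BFGS method · Strong Wolfe line search · Linear convergence rate · Lower bound

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. A nonlinear conjugate gradient (CG) method for the problem $\min f(x)$ takes steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0. \tag{1.1}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ is commonly required to satisfy the strong Wolfe conditions
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.2}$$

Several well-known descent CG methods come from the memoryless BFGS method [15], and their directions have the common form
$$d_k=-g_k+\beta_kd_{k-1}+t\,\frac{g_k^Td_{k-1}}{z_k}\,y_{k-1},\qquad 
\beta_k=\frac{g_k^Ty_{k-1}}{z_k}-\theta\,\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{z_k^2}, \tag{1.3}$$
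with $z_k=d_{k-1}^Ty_{k-1}$. The basic formula of Hager and Zhang [7, 8] has $(\theta,t)=(2,0)$, and that of Dai and Kou [5] has $(\theta,t)=(1,0)$. The choice $(2,1)$ gives, up to a positive factor, the limited memory BFGS direction [12] with one stored pair and the usual scaling.

Kou and Dai [9] and Li [11] used a third term of weight less than one. The THS method of [11] has $\theta=1$ and uses
$$z_k=\max\{\tau\|d_{k-1}\|,\ d_{k-1}^Ty_{k-1}\},\qquad 
t_k=\min\Big\{\bar t,\ \max\Big\{0,\ 1-\frac{y_{k-1}^Ts_{k-1}}{\|y_{k-1}\|^2}\Big\}\Big\}, \tag{1.4}$$
where $\tau>0$ is a small safeguard and $0\le\bar t<1$. The truncated version, THS+, sets $d_k=-g_k$ whenever $\beta_k\le0$.

Li proves sufficient descent and, for uniformly convex functions, r-linear convergence. The latter proof is written for a Polak–Ribière–Polyak variant of THS. The factor $r$ in [11, Theorem 4] has $1-r=O(\kappa^{-2})$, where $\kappa$ is the condition number, and it gets worse as $\bar t$ grows. This leaves open how much the factor can be improved, and whether the third term can improve it.

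With exact line searches the parameters $\theta$ and $t$ drop out of (1.3), so the second question concerns inexact searches. Much of the work on rates assumes exact ones. Crowder and Wolfe [4] and Powell [13] showed that a wrong initial direction can make CG merely linearly convergent on a quadratic. Das Gupta, Freund, Sun and Taylor [6] gave worst-case bounds for smooth strongly convex functions. Lenard [10] allowed inaccurate searches, but for restarted methods.

Closest in spirit to this paper are two other lines of work. Powell [14] separated BFGS from DFP by studying quadratics in two variables. Asl and Overton [2] found conditions under which scaled memoryless BFGS with Wolfe steps fails in the nonsmooth valley $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$; see also [3]. We are not aware of an earlier result that locates a value of $\sigma$ at which the dependence of these methods on $\kappa$ changes order.

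We show that in two variables there is exactly one such value. Put
$$\sigma^*=\frac1{4\theta-2t-1},\qquad 
K=\begin{cases}\ln\kappa,&0<\sigma<\sigma^*,\\ \sqrt\kappa,&\sigma=\sigma^*,\\ \kappa,&\sigma^*<\sigma<1.\end{cases} \tag{1.5}$$
Take $z_k=d_{k-1}^Ty_{k-1}$, parameters as in (2.1) below, and a strictly convex quadratic with two distinct eigenvalues. For large $\kappa$ and small $\varepsilon$, the worst-case number of iterations needed to reduce the error by a factor $\varepsilon$ is $\Theta(K\ln(1/\varepsilon))$. The same $K$ governs the asymptotic rate on uniformly convex $C^2$ functions of two variables.

| Direction (1.3) | $(\theta,t)$ | $\sigma^*$ |
|---|---|---|
| Hager–Zhang | $(2,0)$ | $1/7$ |
| Scaled memoryless BFGS | $(2,1)$ | $1/5$ |
| Dai–Kou | $(1,0)$ | $1/3$ |
| Li, with the weight $0.3$ used in [11] | $(1,0.3)$ | $5/12$ |
| Li, with weight $t<1$ | $(1,t)$ | $1/(3-2t)$ |

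Above $\sigma^*$, no analysis based on (1.2) can give these methods a better order than steepest descent, even on problems that exact searches solve in two steps. Below $\sigma^*$, the dependence on $\kappa$ in two variables is only logarithmic, but no fixed tolerance removes it. On these problems the third term has a provable benefit, since it raises the threshold.

Section 2 states the algorithm and reduces it to a recurrence for angles. Sections 3 and 4 contain the upper and lower bounds for quadratics. Section 5 treats the r-linear factor, and Section 6 returns to THS and THS+.

## 2 The algorithm

Throughout the paper we assume
$$\theta\ge1,\qquad 0\le t\le1,\qquad t<\theta,\qquad 0<\sigma<1,\qquad 0<\delta\le\frac{1-\sigma}2, \tag{2.1}$$
and we put
$$\mu=\theta-t>0,\qquad \eta=1-t,\qquad q=2\mu-\eta=\mu+\theta-1>0 .$$
Then $\sigma^*=1/(2q+1)$. The letters $c$ and $C$ denote positive constants that depend only on $\theta,t,\sigma$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

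**Algorithm 2.1**

*Step 0.* Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Choose any $\alpha_k>0$ satisfying (1.2), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Increase $k$ by one, compute $d_k$ from (1.3) with $z_k=d_{k-1}^Ty_{k-1}$, and return to Step 1.

A sequence generated in this way is called a *run*. A run that stops is continued as a constant sequence. The first lemma is a version of the standard estimates in [7, 9, 11].

**Lemma 1** *Let $f\in C^2$ satisfy $mI\preceq\nabla^2f\preceq MI$ with $m>0$. Then*
$$-g_k^Td_k\ge c\|g_k\|^2,\qquad -g_k^Td_k\ge c\sqrt{m/M}\,\|g_k\|\|d_k\|,\qquad \|d_k\|\le C\frac Mm\|g_k\|. \tag{2.2}$$

*Proof* The case $k=0$ is clear. For $k\ge1$, let $v=(g_k^Td_{k-1}/z_k)y_{k-1}$ and $u=\|d_{k-1}\|\|y_{k-1}\|/z_k$. The inequalities $\|y_{k-1}\|^2\le Ms_{k-1}^Ty_{k-1}$ and $m\|s_{k-1}\|^2\le s_{k-1}^Ty_{k-1}$ give $1\le u\le\sqrt{M/m}$. Since $(1+t)^2<4\theta$,
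$$-g_k^Td_k=\|g_k\|^2-(1+t)g_k^Tv+\theta\|v\|^2\ge c(\|g_k\|+\|v\|)^2 .$$
Also $\beta_k=(g_k-\theta v)^Ty_{k-1}/z_k$, so $\|d_k\|\le Cu(\|g_k\|+\|v\|)$. Together with $\|v\|\le u\|g_k\|$, these estimates give (2.2). □

Sections 3 and 4 use the following assumption.

**Assumption A** The function $f$ is a strictly convex quadratic with minimizer $x^*$ and minimum $f^*$. Its Hessian has exactly two distinct eigenvalues, and their ratio is $\kappa\ge2$.

The vector $x_0-x^*$ lies in a plane spanned by one eigenvector for each eigenvalue, and all $x_k-x^*$ and $d_k$ stay in that plane. The set of runs is invariant under rigid changes of coordinates and under positive scaling of $f$. We may therefore take
$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(1,\rho^2),\qquad \rho=\kappa^{-1/2}. \tag{2.3}$$

Let $\sigma_k=g_{k+1}^Td_k/g_k^Td_k$. On a quadratic, $f_{k+1}-f_k=\frac12(1+\sigma_k)\alpha_kg_k^Td_k$. Hence, by (2.1), the conditions (1.2) are equivalent to $|\sigma_k|\le\sigma$. Every such value of $\sigma_k$ is produced by some $\alpha_k>0$.

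We work with $X_k=A^{1/2}x_k$, so that $f_k=\frac12\|X_k\|^2$. Let
$$E(\phi)=(\sin\phi,\cos\phi)^T,\qquad D(\phi)=(\cos\phi,-\sin\phi)^T .$$
In this basis the entries of $A$ are
$$\begin{aligned}U(\phi)&=E^TAE=\sin^2\phi+\rho^2\cos^2\phi,\\ V(\phi)&=D^TAD=\cos^2\phi+\rho^2\sin^2\phi,\\ W(\phi)&=E^TAD=(1-\rho^2)\sin\phi\cos\phi .\end{aligned}$$
For $x_k\ne0$, define $\chi_k,\phi_k,\psi_k\in(-\pi/2,\pi/2]$ by
$$X_k\parallel E(\chi_k),\qquad A^{1/2}d_k\parallel D(\phi_k),\qquad \psi_k\equiv\phi_k-\chi_k,$$
where $\equiv$ is congruence modulo $\pi$. We write $U_k,V_k,W_k$ for the values at $\phi_k$, and $\Delta_k=\phi_{k+1}-\phi_k$.

**Lemma 2** *For the function (2.3),*
$$f_{k+1}/f_k=1-(1-\sigma_k^2)\sin^2\psi_k. \tag{2.4}$$
*If $\psi_k\ne\pi/2$ and $\omega_k=\arctan(\sigma_k\tan\psi_k)$, then*
$$\chi_{k+1}\equiv\phi_k-\omega_k,\qquad \psi_{k+1}\equiv\Delta_k+\omega_k, \tag{2.5}$$
*and $\Delta_k$ is determined modulo $\pi$ by*
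$$\mu V_k\tan\omega_k\,\sin\Delta_k=(U_k-\eta W_k\tan\omega_k)\cos\Delta_k. \tag{2.6}$$

*Proof* Let $E=E(\phi_k)$ and $D=D(\phi_k)$. Since $g_j^Td_k=X_j^TA^{1/2}d_k$, the step preserves the $E$-component of $X_k$ and multiplies its $D$-component by $\sigma_k$. This gives (2.4). If $\psi_k\neq\pi/2$, then with $\zeta=\tan\omega_k$ and some $B_k\ne0$,
$$X_k=B_k(E-\tan\psi_k\,D),\qquad X_{k+1}=B_k(E-\zeta D). \tag{2.7}$$
This gives (2.5).

Each term of $d_{k+1}$ is unchanged when $d_k$ or $y_k$ is multiplied by a nonzero number. We may thus evaluate the terms with $A^{-1/2}D$ in place of $d_k$ and $A^{1/2}D$ in place of $y_k$. Using $AE=U_kE+W_kD$, we obtain
$$\begin{aligned}\beta_{k+1}A^{1/2}d_k&=B_k\big(W_k+(\theta-1)\zeta V_k\big)D,\\ A^{1/2}d_{k+1}&=B_k\big(-U_kE+\eta\zeta AD+(\theta-1)\zeta V_kD\big).\end{aligned} \tag{2.8}$$
Since $AD=W_kE+V_kD$, the last vector equals $B_k\big(\mu\zeta V_kD-(U_k-\eta\zeta W_k)E\big)$. It is nonzero and parallel to $D(\phi_{k+1})=\cos\Delta_k\,D-\sin\Delta_k\,E$, which proves (2.6). □

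When $\cos\Delta_k\ne0$, equation (2.6) can be written as
$$U_k=\tan\omega_k\,\big(\mu V_k\tan\Delta_k+\eta W_k\big). \tag{2.9}$$
The recurrence is invariant under a change of sign of all angles.

## 3 Convergence analysis with the strong Wolfe line search

By (2.4), an iteration makes little progress only if $\psi_k$ is small. We show that the angles cannot stay very small for long when $\sigma\le\sigma^*$. The estimates for (2.3) in this section allow $d_0$ to be any descent direction. Put
$$a_k=|\chi_k|,\quad b_k=|\phi_k|,\quad w_k=|\omega_k|,\quad h_k=\rho+a_k+b_k,\quad e_k=|\psi_k|+|\psi_{k+1}| .$$
We call the index $k$ *slow* if $e_k\le e_*$, where $e_*>0$ is a sufficiently small constant. Decreasing $e_*$ does not change the constants in the next two lemmas.

**Lemma 3** *If $k$ is slow, then*
$$e_k\le h_k+h_{k+1}\le Ce_k, \tag{3.1}$$
$$a_{k+1}\le b_k+w_k,\qquad w_k\le\sigma|\psi_k|+Ce_k^3\le\sigma(a_k+b_k)+Ce_k^3, \tag{3.2}$$
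*and, for every $\xi>0$,*
$$2\sqrt{\rho^2+b_k^2}\le\xi w_k+\xi^{-1}\big(\mu b_{k+1}+(q-\mu)b_k\big)+C(\xi+\xi^{-1})e_k^3. \tag{3.3}$$

*Proof* We have $w_k\le|\psi_k|$, so (2.5) gives $|\tan\Delta_k|\le\tan e_k$. Since $V_k\le1$ and $W_k^2\le U_kV_k$, equation (2.9) yields
$$U_k\le\tan e_k\,\big(\mu\tan e_k+\sqrt{U_k}\big).$$
Hence $\sqrt{U_k}\le Ce_k$. As $U_k\ge\max\{\rho^2,\sin^2\phi_k\}$, we get $\rho+b_k\le Ce_k$.

The definition of $\psi_k$ and (2.5) now show that $a_k,a_{k+1},b_{k+1}\le Ce_k$. For small $e_*$, the congruences among these angles are therefore equalities. This gives (3.1). It also gives (3.2), because $w_k\le\sigma\tan|\psi_k|$.

Finally, (2.9) and the arithmetic–geometric mean inequality give
$$2\sqrt{U_k}\le\xi\tan w_k+\xi^{-1}\,|\mu V_k\tan\Delta_k+\eta W_k| .$$
Here $U_k=(\rho^2+b_k^2)(1+O(b_k^2))$, $\tan w_k=w_k+O(e_k^3)$, and
$$\mu V_k\tan\Delta_k+\eta W_k=\mu\phi_{k+1}-(\theta-1)\phi_k+O(e_k^3).$$
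Since $\theta-1=q-\mu\ge0$, inequality (3.3) follows. □

Next we define
$$Z_k=\sigma^*\big((q+1)b_k-qa_k\big),\qquad p_k=\sqrt{\rho^2+b_k^2}-b_k\ \ge\ \frac{\rho^2}{2h_k}.$$

**Lemma 4** *Let $\sigma\le\sigma^*$. If $k$ is slow, then*
$$a_{k+1}-a_k\le2Z_k+Ce_k^3, \tag{3.4}$$
$$\frac\mu q(b_{k+1}-b_k)\ge Z_k+2p_k+q(\sigma^*-\sigma)(a_k+b_k)-Ce_k^3, \tag{3.5}$$
$$Z_{k+1}-Z_k\ge\frac{q\sigma^*}\mu\big(tZ_k+2(q+1)p_k\big)-Ce_k^3. \tag{3.6}$$
*If $i,\dots,j-1$ are all slow, then*
$$\sum_{k=i}^{j-1}\big(p_k+(\sigma^*-\sigma)(a_k+b_k)\big)\le C\Big(h_i+h_j+\sum_{k=i}^{j-1}e_k^3\Big). \tag{3.7}$$

*Proof* The relation $\sigma^*=1/(2q+1)$ gives the identities
$$b_k-a_k+\sigma^*(a_k+b_k)=2Z_k,\qquad b_k-q\sigma^*(a_k+b_k)=Z_k .$$
The first identity and (3.2) give (3.4). The second identity, (3.2), and (3.3) with $\xi=q$ give (3.5).

Substituting (3.4) and (3.5) into the definition of $Z_{k+1}-Z_k$ gives (3.6), since $q+1-2\mu=t$. For (3.7), eliminate $Z_k$ between (3.4) and (3.5) and sum over $k$. □

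**Theorem 1** *Suppose that (2.1) and Assumption A hold, and let $K$ be given by (1.5). Every run of Algorithm 2.1 satisfies*
$$f_k-f^*\le C\exp(-ck/K)\,(f_0-f^*),\qquad k\ge0. \tag{3.8}$$

*Proof* It suffices to find a positive integer $N\le CK$ such that, for the function (2.3),
$$f_N\le\exp(-cN/K)\,f_0\quad\text{for every $x_0$ and every descent direction $d_0$.} \tag{3.9}$$
We may assume that the run does not stop within these $N$ steps. By (2.4),
$$f_N\le f_0\exp\Big(-c\sum_{k<N}\psi_k^2\Big). \tag{3.10}$$

*Case 1: $\sigma>\sigma^*$.* By (3.1), $e_0\ge c\rho$ whether or not the index $0$ is slow. Thus (3.9) holds with $N=2$.

*Case 2: $\sigma<\sigma^*$.* Since $p_k+b_k\ge\rho$, each term on the left of (3.7) is at least $ch_k$. By (3.1), $\sum_{k=i}^{j-1}e_k^3\le2e_*^2\sum_{k=i}^jh_k$. After decreasing $e_*$, we obtain a constant $C_1\ge2$ such that
$$\sum_{k=i}^jh_k\le C_1(h_i+h_j)\qquad\text{whenever $i,\dots,j-1$ are slow.}$$

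Suppose that $0,\dots,2l-1$ are slow. We use the standard hole-filling argument. For $0\le j\le l$, put $S_j=\sum_{|k-l|\le j}h_k$. For $j\ge1$ we have $S_j\le C_1(S_j-S_{j-1})\le C$, and so
$$\rho\le S_0\le(1-1/C_1)^lS_l\le C(1-1/C_1)^l .$$
Hence $l\le C\ln\kappa$. For a suitable $N\le C\ln\kappa$, some $k<N$ must therefore have $|\psi_k|>e_*/2$. Now (3.10) gives (3.9).

*Case 3: $\sigma=\sigma^*$.* Let $\ell=\lceil\rho^{-1}\rceil$ if $t>0$, and let $\ell=\lceil\rho^{-1/2}\rceil$ if $t=0$. We claim that, for a sufficiently small constant $\epsilon>0$,
$$\sum_{k=0}^{4\ell}\psi_k^2\ge\epsilon\rho\ell. \tag{3.11}$$
This gives (3.9) with $N=4\ell+1$. The constants below do not depend on $\epsilon$.

Suppose that (3.11) fails. Since $\rho\ell\le2$, all $k<4\ell$ are slow, and (3.1) gives $\sum_{k<4\ell}h_k^2\le C\epsilon\rho\ell$. Choose $i\in[0,\ell)$ and $j\in[3\ell,4\ell)$ with $h_i+h_j\le C\sqrt{\epsilon\rho}$. Put
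$$H=\max_{i\le k\le j}h_k,\qquad \mathcal E=\sum_{k=i}^{j-1}e_k^3\le2H\sum_{k=i}^{j-1}e_k^2\le C\epsilon\rho\ell H .$$
We shall prove both $H^2\le C\epsilon\rho$ and $H^2\ge c\rho$, which is impossible for small $\epsilon$.

First let $t>0$, so that $\mathcal E\le C\epsilon H$. With $Z_k^+=\max\{Z_k,0\}$, inequality (3.6) implies $Z_{k+1}^+\ge(1+c)Z_k^+-Ce_k^3$. Summation gives
$$\sum_{k=i}^jZ_k^+\le C(h_j+\mathcal E).$$
By (3.4), $a_k\le C(h_i+h_j+\mathcal E)$ for $i\le k\le j$. Also $b_k\le C(a_k+Z_k^+)$. Thus $H\le C(h_i+h_j+\mathcal E)$, and absorbing $\mathcal E$ gives $H^2\le C\epsilon\rho$. On the other hand, (3.7) and $p_k\ge\rho^2/(2H)$ give $\ell\rho^2/H\le CH$. Hence $H^2\ge c\rho$.

Now let $t=0$, so that $\ell\mathcal E\le C\epsilon H$. By (3.6),
$$Z_l-Z_k\ge c(l-k)\rho^2/H-C\mathcal E,\qquad i\le k\le l\le j. \tag{3.12}$$
Fix $k\in[i,j]$.

- If $Z_k\ge0$, then $a_k\le Cb_k$, and $Z_l\ge-C\mathcal E$ for $k\le l\le j$. Summing (3.5) gives $b_k\le b_j+C\ell\mathcal E$.
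- If $Z_k\le0$, then $b_k\le a_k$, and $Z_l\le C\mathcal E$ for $i\le l\le k$. Summing (3.4) gives $a_k\le a_i+C\ell\mathcal E$.

Thus $H\le C(h_i+h_j+\ell\mathcal E)$, and again $H^2\le C\epsilon\rho$. Next, (3.4) and (3.5) give, respectively,
$$\sum_{k=i}^{i+\ell-1}Z_k\ge-CH,\qquad \sum_{k=i+\ell}^{i+2\ell-1}Z_k\le CH .$$
By (3.12), the second sum minus the first is at least $c\ell^2\rho^2/H-C\ell\mathcal E$. Therefore $H^2\ge c\ell^2\rho^2\ge c\rho$. This proves (3.11) and the theorem. □

## 4 Lower bounds with the strong Wolfe line search

We construct slow runs on (2.3) by choosing the angles $\omega_k$. A choice is *admissible*, meaning that it comes from a step satisfying (1.2), exactly when
$$|\tan\omega_k|\le\sigma|\tan\psi_k| .$$
By (2.4), every such step has $f_{k+1}\ge f_k\cos^2\psi_k$.

Put $c_1=\frac12\arctan(\sigma/2)<\frac14$. The next lemma spends of the order of $\ln\kappa$ iterations and then returns $\phi_k$ to a prescribed small value, while $f$ decreases by only a constant factor.

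**Lemma 5** *Let $\rho$ be sufficiently small and let $\rho^{3/2}\le\varphi\le c_1$. Suppose that*
$$\phi_i=\rho,\qquad \rho\le\psi_i\le\pi/2-c_1. \tag{4.1}$$
*Then admissible steps lead to an index $j\ge i+c\ln\kappa$ with*
$$\phi_j=-\varphi,\qquad \pi/4\le-\psi_j\le\pi/2-c_1,\qquad f_j\ge cf_i. \tag{4.2}$$
*For $i\le k\le j$, the angles $\phi_k$ and $\psi_k$ lie either both in $(0,\pi/2)$ or both in $(-\pi/2,0)$.*

*Proof* Put $\xi=\min\{\sigma/2,1/(4\mu)\}$ and $L=1+3/(\mu\xi)$. Let $\bar\phi\in(0,\frac12]$ be a sufficiently small constant.

We first let $\phi_k$ grow geometrically. Suppose that $\rho\le\phi_k<\bar\phi/L$ and $\phi_k/2\le\psi_k<\pi/2$. The choice $\omega_k=\xi\phi_k$ is admissible, by the convexity of the tangent. By (2.6),
$$\tan\Delta_k=\frac{\phi_k}{\mu\xi}\Big(1+\frac{\rho^2}{\phi_k^2}-\eta\xi+O(\phi_k^2)\Big).$$
The expression in parentheses, without its error term, lies in $[\frac12,2]$. For small $\bar\phi$ we conclude that
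$$2\phi_k\le\phi_{k+1}\le L\phi_k,\qquad \psi_{k+1}=\phi_{k+1}-(1-\xi)\phi_k\in[\phi_{k+1}/2,\ \phi_{k+1}].$$

Repeat this step until the first index $l$ with $\phi_l\ge\bar\phi/L$. For small $\rho$ we then have
$$l-i\ge c\ln\kappa,\qquad \phi_l\le\bar\phi,\qquad \phi_l/2\le\psi_l\le\phi_l,\qquad \sum_{k=i+1}^l\psi_k^2\le\tfrac43\bar\phi^2\le\tfrac13 .$$

Two further steps complete the construction. We can give $\phi_{l+1}$ any value $\Phi\in[\pi/2-\varphi,\pi/2]$. Indeed, by (2.9) it suffices to take
$$\tan\omega_l=\frac{U_l}{\mu V_l\tan(\Phi-\phi_l)+\eta W_l}\in(0,C\phi_l^2].$$
For small $\bar\phi$ this number is at most $\sigma\phi_l/2$. Thus the step is admissible, and
$$\psi_{l+1}=\Phi-\phi_l+\omega_l\in[\pi/4,\ \pi/2-\bar\phi/(2L)].$$

In particular, $\omega_{l+1}=2c_1$ is admissible. With this choice, (2.6) gives
$$\phi_{l+2}\equiv\Phi-\frac\pi2-\arctan\frac{\mu\sigma V(\Phi)}{2U(\Phi)-\eta\sigma W(\Phi)} .$$
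The denominator is at least $\frac12$, so the right side is continuous in $\Phi$. At $\Phi=\pi/2-\varphi$ it is less than $-\varphi$. At $\Phi=\pi/2$ it equals $-\arctan(\mu\sigma\rho^2/2)$, which exceeds $-\varphi$ for small $\rho$. Some interior value of $\Phi$ therefore gives $\phi_{l+2}=-\varphi$, and then
$$\psi_{l+2}=-\varphi-\Phi+2c_1\in[-\pi/2+c_1,\ -\pi/2+2c_1].$$

Take $j=l+2$. The bounds on $\psi_i,\dots,\psi_{l+1}$ give $\prod_{k=i}^{l+1}\cos^2\psi_k\ge c$, so (4.2) holds. The assertion on signs is visible in each step of the construction. □

The second ingredient is an exact zigzag, like the one that Akaike [1] described for steepest descent. Here it is sustained by overshooting the minimizer on every search line.

**Lemma 6** *For $0<\varphi<\pi/4$, the equation*
$$\tan w=\frac{U(\varphi)}{\mu V(\varphi)\tan2\varphi-\eta W(\varphi)} \tag{4.3}$$
*defines $w\in(0,\pi/2)$, and*
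$$\tan w\le(\tan\varphi+\rho^2\cot\varphi)/q. \tag{4.4}$$
*Suppose that $2\varphi+w<\pi/2$ and that $s=\tan w/\tan(2\varphi+w)$ satisfies $s\le\sigma$. If $(\phi_j,\omega_j)=(-\varphi,w)$, then the admissible choices $\sigma_k=-s$ give, for all $k>j$,*
$$(\phi_k,\psi_k,\omega_k)=(-1)^{k-j-1}(\varphi,\ 2\varphi+w,\ -w),\qquad \frac{f_{k+1}}{f_k}=1-(1-s^2)\sin^2(2\varphi+w). \tag{4.5}$$

*Proof* We have $V(\varphi)\tan2\varphi\ge2\sin\varphi\cos\varphi$ and $W(\varphi)\le\sin\varphi\cos\varphi$. The denominator in (4.3) is thus at least $q\sin\varphi\cos\varphi>0$, which gives (4.4).

Equation (4.3) says that (2.9) holds with $\phi_j=-\varphi$, $\omega_j=w$ and $\Delta_j=2\varphi$. Hence $\phi_{j+1}=\varphi$ and $\psi_{j+1}=2\varphi+w$. The choice $\sigma_{j+1}=-s$ gives $\omega_{j+1}=-w$. Symmetry, induction and (2.4) complete the proof. □

**Theorem 2** *Suppose that (2.1) and Assumption A hold, and that $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\theta,t,\sigma$. There is a run of Algorithm 2.1, with $x_0\ne x^*$ and $d_0=-g_0$, such that*
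$$f_k-f^*\ge c\exp(-Ck/K)\,(f_0-f^*),\qquad k\ge0. \tag{4.6}$$

*Proof* Take $X_0=E(\rho)-\big(U(\rho)/W(\rho)\big)D(\rho)$. Then $A^{1/2}d_0=-AX_0$ is orthogonal to $E(\rho)$. Hence $\phi_0=\rho$ and $\tan\psi_0=U(\rho)/W(\rho)=2\rho+O(\rho^3)$. Thus (4.1) holds with $i=0$.

*Case 1: $\sigma<\sigma^*$.* Apply Lemma 5 with $\varphi=\rho$. After a change of sign, its conclusion implies its hypothesis, so it can be applied indefinitely. Each application takes at least $c\ln\kappa$ steps and retains a fixed fraction of $f$. This gives (4.6).

In the other two cases we apply Lemma 5 once, take $\omega_j=w$, and continue by Lemma 6. Our choices of $\varphi$ lie in $[\rho^{3/2},c_1]$ for small $\rho$, and they make $\varphi$ and $w$ tend to zero with $\rho$. By (4.2), step $j$ is then admissible and $f_{j+1}\ge cf_0$. It remains to check that $s\le\sigma$ and to evaluate (4.5).

*Case 2: $\sigma=\sigma^*$.* Let $\tan\varphi=\sqrt\rho$. By (4.4),
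$$2q\tan w\le2\sqrt\rho\,(1+\rho)\le\frac{2\sqrt\rho}{1-\rho}=\tan2\varphi .$$
Hence $\tan(2\varphi+w)\ge\tan2\varphi+\tan w\ge(2q+1)\tan w$, that is, $s\le\sigma^*$. By (4.5), $f_{k+1}/f_k\ge1-C\rho$ for $k>j$. This gives (4.6).

*Case 3: $\sigma>\sigma^*$.* Define
$$\lambda=\frac{2\sigma}{1-\sigma},\qquad \gamma=q\lambda,\qquad\text{so that}\qquad \gamma-1=\frac{\sigma-\sigma^*}{\sigma^*(1-\sigma)}>0. \tag{4.7}$$
Fix $b>(\gamma-1)^{-1/2}$ and let $\varphi=b\rho$. As $\rho\to0$, equation (4.3) gives
$$\frac w\varphi\to\lambda_b=\frac{1+b^{-2}}q<\lambda,\qquad s\to\frac{\lambda_b}{2+\lambda_b}<\frac\lambda{2+\lambda}=\sigma .$$
By (4.5),
$$f_{k+1}/f_k=1-\big(4b^2(1+\lambda_b)+o(1)\big)\rho^2,\qquad k>j. \tag{4.8}$$
Taking $b=2(\gamma-1)^{-1/2}$ gives (4.6). □

## 5 Linear convergence rate

Let $\mathcal F_\kappa$ be the class of functions $f\in C^2(\mathbb R^2)$ such that $mI\preceq\nabla^2f\preceq MI$ for some $0<m\le M$, and such that the Hessian at the minimizer $x^*$ has condition number $\kappa$. The worst r-linear factor is
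$$r(\kappa)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$
where the supremum is over all $f\in\mathcal F_\kappa$ and all runs of Algorithm 2.1. We first transfer the estimates for quadratics to this class.

**Lemma 7** *Suppose that $N\ge1$ and $0<R<1$, and that $f_N\le Rf_0$ for every run on (2.3), started from any point and any descent direction. Then $r(\kappa)\le R^{1/(2N)}$.*

*Proof* Consider a run that does not stop, on some $f\in\mathcal F_\kappa$ with $x^*=0$ and $f^*=0$. Zoutendijk's theorem [16] states that $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ for Wolfe steps along descent directions, if $f$ is bounded below and has a Lipschitz gradient. With Lemma 1, this gives $g_k\to0$, and hence $x_k\to0$. It suffices to show that $\limsup_k f_{k+N}/f_k\le R$.

Otherwise $f_{k+N}\ge R'f_k$ along a subsequence, for some $R'>R$. By the monotonicity of $f_k$, uniform convexity and Lemma 1, the vectors
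$$x_{k+j}/\|x_k\|,\qquad d_{k+j}/\|x_k\|,\qquad 0\le j\le N,$$
have norms bounded above and away from zero. The steplengths $\alpha_{k+j}$, $j<N$, are then bounded too. Pass to a subsequence on which all these quantities converge.

With $G=\nabla^2f(0)$, we have $g(x)=Gx+o(\|x\|)$ and $f(x)=\frac12x^TGx+o(\|x\|^2)$. The scaled denominators $d_{k+j}^Ty_{k+j}/\|x_k\|^2$ stay away from zero, by (1.2) and (2.2). The limits therefore form a run on $\frac12x^TGx$, started from a descent direction. Its steplengths are positive because of the second condition in (1.2). After $N$ steps its function value is at least $R'$ times the initial one, contrary to the hypothesis. □

The next lemma shows that the zigzags of Section 4 are asymptotically the slowest runs for a range of $\sigma$.

**Lemma 8** *Let $\sigma^*<\sigma\le1/(2\theta-t)$ and $N=\lceil1/\rho\rceil$. Put $\Gamma=4/\big((1-\sigma)^2(\gamma-1)\big)$, with $\gamma$ as in (4.7). For small $\rho$, every run on (2.3) with $x_N\ne0$, started from any descent direction, satisfies*
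$$\sum_{k=0}^N\sin^2\psi_k\ge(1-C\sqrt\rho)\,\Gamma N\rho^2 .$$

*Proof* The condition on $\sigma$ is equivalent to $1<\gamma\le2$. We may assume that the sum is at most $\Gamma N\rho^2\le2\Gamma\rho$. Then $0,\dots,N-1$ are slow, $h_k\le C\sqrt\rho$ for $k\le N$, and $\sum_{k<N}e_k^3\le C\rho^{3/2}$.

Let a bar denote the mean over $0\le k<N$. Shifting the index by one changes $\bar a$ and $\bar b$ by $O(\rho^{3/2})$. Averaging (3.2) therefore gives $\bar w\le\sigma(2\bar b+\bar w)+C\rho^{3/2}$, that is,
$$\bar w\le\lambda\bar b+C\rho^{3/2}. \tag{5.1}$$

By the Cauchy–Schwarz inequality, $\rho\sqrt{\gamma-1}+b_k\le\sqrt\gamma\sqrt{\rho^2+b_k^2}$. Take $\xi=q/\sqrt\gamma$ in (3.3), multiply by $\sqrt\gamma$, and average. This gives
$$2\rho\sqrt{\gamma-1}+(2-\gamma)\bar b\le q\bar w+C\rho^{3/2}.$$
Since $\gamma\le2$, we may insert the lower bound for $\bar b$ from (5.1). Using $q=\gamma/\lambda$, we get
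$$\bar w\ge\frac{\lambda\rho}{\sqrt{\gamma-1}}-C\rho^{3/2}.$$
By (3.2), the mean of $|\psi_k|$ is at least $\sqrt\Gamma\,\rho-C\rho^{3/2}$. The lemma follows from the Cauchy–Schwarz inequality and $\sin^2\psi_k\ge(1-C\rho)\psi_k^2$. □

**Theorem 3** *Suppose that (2.1) holds. For all sufficiently large $\kappa$, the worst r-linear factor on $\mathcal F_\kappa$ satisfies*
$$\frac cK\le1-r(\kappa)\le\frac CK. \tag{5.2}$$
*If moreover $\sigma^*<\sigma\le1/(2\theta-t)$, then*
$$\lim_{\kappa\to\infty}\kappa\,\big(1-r(\kappa)\big)=\frac{2\sigma^*(1+\sigma)}{\sigma-\sigma^*}. \tag{5.3}$$

*Proof* The first inequality in (5.2) follows from (3.9) and Lemma 7. The second follows from Theorem 2.

For (5.3), Lemma 8, (2.4) and Lemma 7 with $N+1$ steps give
$$\liminf_{\kappa\to\infty}\kappa(1-r(\kappa))\ge\tfrac12(1-\sigma^2)\Gamma=\frac{2(1+\sigma)}{(1-\sigma)(\gamma-1)} .$$
By (4.8), the upper limit is at most $2b^2(1+\lambda_b)$ for every $b>(\gamma-1)^{-1/2}$. As $b$ decreases to $(\gamma-1)^{-1/2}$, this bound tends to $2(1+\lambda)/(\gamma-1)$, which is the same number. By (4.7), it equals the right side of (5.3). □

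## 6 The THS and THS+ methods

The methods of [11] differ from Algorithm 2.1 in the variable weight $t_k$, the truncation and the safeguard $\tau$. Fix $\Lambda>0$, and consider only functions whose Hessian at the minimizer has largest eigenvalue $\Lambda$. Put
$$\theta=1,\qquad t=\min\{\bar t,\ \max\{0,\ 1-1/\Lambda\}\},\qquad \sigma^*=\frac1{3-2t}. \tag{6.1}$$

**Theorem 4** *Consider THS or THS+ with the line search (1.2). Let $\sigma$ and $\delta$ satisfy (2.1), and let $K$ be defined by (1.5) and (6.1).*

(i) *If $\tau=0$, then the conclusions of Theorems 1, 2 and 3 hold under the respective hypotheses of those theorems.*

(ii) *Let $\tau>0$ and suppose that Assumption A holds. Then (3.8) holds for every $k$ such that $\|g_j\|\ge C\sqrt\kappa\,\tau$ for all $j<k$. If $\kappa\ge\kappa_0$, then for every $N$ some run with $x_0\neq x^*$ satisfies (4.6) for all $k\le N$.*

*Proof* Lemma 1 remains valid, because $t_k\le\bar t<1$ and (2.2) is trivial when $d_k=-g_k$. We treat the three modifications in turn.

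*The weight.* For the quadratic with Hessian $\Lambda A$ we have $y_k^Ts_k/\|y_k\|^2=1/(\Lambda V_k)$. Lemma 2 therefore holds with both $\mu$ and $\eta$ replaced by
$$1-t_{k+1}=\max\big\{1-\bar t,\ \min\{1,\ 1/(\Lambda V_k)\}\big\}.$$
This is a continuous even function of $\phi_k$. It takes values in $[\mu,1]$ and equals $\mu+O(\phi_k^2)$, where now $\mu=\eta=q=1-t$.

In Lemma 3 the change is absorbed by the terms $O(e_k^3)$. Hence Section 3 and Lemma 8 are unaffected. In the growth phase of Lemma 5, it is absorbed by the term $O(\phi_k^2)$. The last two steps of that lemma use only continuity and the range $[\mu,1]$.

Along a zigzag the weight is constant, and $q$ is replaced by a number that is at least $q$ and tends to $q$ as $\varphi\to0$. Thus (4.4) and (4.8) remain valid. Lemma 7 also remains valid, because $t_k$ is continuous in $(s_{k-1},y_{k-1})$ and is unchanged when both vectors are scaled by the same factor. This proves (i) for THS.

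*The truncation.* Let $\psi_k\ne\pi/2$. By (2.7) and descent, $A^{1/2}d_k$ is a positive multiple of $B_k\tan\psi_k\,D(\phi_k)$. By (2.8) with $\theta=1$, the sign of $\beta_{k+1}$ is that of $W_k\tan\psi_k$. This is positive throughout the runs of Section 4, so they are also runs of THS+.

For the upper bounds, we allow either direction to be taken whenever $\beta_k\le0$. This covers the limiting runs in Lemma 7. We claim that $\beta_{k+2}>0$ whenever $k$ is slow.

If $d_{k+1}=-g_{k+1}$, then $AX_{k+1}$ is orthogonal to $E(\phi_{k+1})$. By (2.7), this means $W_{k+1}\tan\psi_{k+1}=U_{k+1}>0$, as required.

Otherwise Lemma 3 applies at the index $k$. All the angles are small, so $B_{k+1}/B_k>0$. By (2.8), the second component of $A^{1/2}d_{k+1}/B_k$ is
$$-U_k\cos\phi_k-(1-t_{k+1})\rho^2\tan\omega_k\sin\phi_k .$$
This is negative, since $U_k\ge\rho^2$. It is also a positive multiple of $-\tan\psi_{k+1}\sin\phi_{k+1}$. Hence $W_{k+1}\tan\psi_{k+1}>0$ again, and the claim follows.

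Consequently, in a string of consecutive slow indices, (2.6) holds at every index except possibly the first. The proofs of (3.9) and Lemma 8 use (2.6) only on such strings. They therefore apply after one index is added at the front of each block. This changes neither the orders nor the limit (5.3), and it proves (i) for THS+.

*The safeguard.* Consider a run with $\tau=0$ under Assumption A. By (1.2) and Lemma 1,
$$\frac{d_j^Ty_j}{\|d_j\|}\ge(1-\sigma)\frac{|g_j^Td_j|}{\|d_j\|}\ge\frac{c\|g_j\|}{\sqrt\kappa}.$$
By induction, a run with $\tau>0$ coincides with a run with $\tau=0$ for as long as $\|g_j\|\ge C\sqrt\kappa\,\tau$. This gives the first assertion of (ii).

For the second, take the run that satisfies (4.6) with $\tau=0$, and multiply all $x_k-x^*$ by a large number. The result is again such a run, and the safeguard is inactive during its first $N$ steps. □

For the value $\bar t=0.3$ used in [11], the threshold (6.1) is $1/3$ when $\Lambda\le1$, $\Lambda/(\Lambda+2)$ when $1\le\Lambda\le10/7$, and $5/12$ when $\Lambda\ge10/7$. On a quadratic, the ordinary Wolfe conditions with the default constants $\delta=0.1$ and $\sigma=0.9$ of [7] accept every step with $|\sigma_k|\le0.8$. They therefore admit the runs of Theorem 2 with $K=\kappa$ for each of the first four directions in the table of Section 1.

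These results describe what the acceptance test guarantees. A particular line search may do better, and one based on interpolation may be exact on quadratics. The lower bounds hold in every dimension $n\ge2$. The upper bounds are proved only for two variables or for quadratics with two distinct eigenvalues, and they are not claimed once the safeguard $\tau$ becomes active.
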